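# Accelerated Value Propagation Is an Election: A Sharp Threshold for Decentralized Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the decentralized Adam update used to train value propagation (Qu et al., 2019). Agents average parameters with their neighbors but keep private moment estimates, so each agent in effect casts one vote per coordinate. We ask when this vote leads away from a solution that every agent prefers. For strongly convex local losses, the answer is a threshold on the condition number, $\kappa^*=3+2\sqrt2$. Below it, the iteration is stable on every connected network and in every dimension, and it finds a shared minimizer at rate $\mathcal O(1/T)$. Above it, there are quadratic losses with a shared minimizer on which every agent's loss tends to infinity. The proof uses the $\ell_3$ norm as a Lyapunov function. For value propagation itself, we show that linear critics solve a median equation. On a seven-state tabular problem, the complete algorithm learns the action that is worse for all five agents.

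## 1 Introduction

In networked multi-agent reinforcement learning (MARL), agents cooperate through messages to their neighbors while their rewards stay private. Value propagation (Qu et al., 2019) does this by driving local copies of a value function and a dual function to consensus. Its convergence theorem concerns a primal-dual gradient method. Its experiments use a different method, *accelerated value propagation*, in which each agent runs its own Adam and only the parameters are averaged. Updates of this kind remain in use, for instance in decentralized transformer training (Wang and Johansson, 2026).

Private normalization discards the size of an agent's gradient and keeps its signs. This is known to shift the compromise between agents who want different things (Chen et al., 2022). A cooperative method should at least pass a weaker test: *if all agents want the same solution, does the network find it?* In this paper we determine when it does.

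**Contributions:** **[1]** We prove that decentralized Adam has a sharp stability threshold at condition number $3+2\sqrt2$. The positive half allows momentum, biased gradients, unequal minimizers and arbitrary connected networks. Its bound degrades only logarithmically as Adam's offset tends to zero. The same threshold governs decentralized Muon. **[2]** For the linear critics and duals of value propagation, we identify the limit at every condition number. **[3]** We prove that the complete accelerated algorithm can learn the action that every agent ranks last, even with tables, exact gradients and a shared replay buffer.

## 2 Preliminaries

**Networked MDP.** There are $N$ agents, a common state $s$, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. Agent $i$ has a policy $\pi^i$ and a private reward $R_i$. The team objective is the discounted sum of $\bar R=\frac1N\sum_iR_i$, with entropy weight $\lambda>0$.

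**Value propagation.** Agent $i$ holds a value function $V_i$ and a dual function $\rho_i$. With $\delta_i=R_i(s,a)+\gamma V_i(s')-\lambda N\log\pi^i(s,a^i)$ and $\eta\in[0,1]$, its local loss is

$$
L_i=\mathbb E(\delta_i-V_i(s))^2-\eta\,\mathbb E(\delta_i-\rho_i(s,a))^2. \tag{1}
$$

Here $(s,a)$ follows a fixed replay distribution $\mu$. Each round takes $T_{\rm dual}$ ascent steps in $\rho_i$, then one descent step in $V_i$ and $\pi^i$. Policies are not averaged.

We write $\|\cdot\|$ for the Euclidean norm, $A'$ for the transpose, and $\mathbf 1$ for the all-ones vector. A bar denotes an average over agents. Signs, medians, squares and quotients of vectors are taken coordinatewise.

## 3 The Accelerated Update as an Election

### 3.1 Decentralized Adam

Let agent $i$ have a loss $f_i$ on $\mathbb R^d$ and a gradient estimate $g_i^t$. Starting from $m_i^0=w_i^0=0$, the update is

$$
\begin{aligned}
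m_i^t&=\beta_1m_i^{t-1}+(1-\beta_1)g_i^t, &\qquad w_i^t&=\beta_2w_i^{t-1}+(1-\beta_2)(g_i^t)^2,\\
u_i^t&=\frac{m_i^t}{\sqrt{w_i^t}+\epsilon}, & \theta_i^{t+1}&=\sum_jW_{ij}\theta_j^t-\alpha_tu_i^t .
\end{aligned}\tag{2}
$$

This is the update in Algorithm 2 of Qu et al., with Adam's usual offset $\epsilon$ written out. When $\epsilon=0$ we set $0/0=0$.

### 3.2 Counting the votes

If gradients change slowly, then $u_i^t\approx\operatorname{sign}\nabla f_i$, and $\bar\theta^t$ follows the average vote. Let $x$ be the displacement from a shared minimizer. If $f_i$ has condition number $\kappa$, then a positive multiple $g$ of its gradient satisfies

$$
\|g-x\|\le q\|x\|,\qquad q=\frac{\kappa-1}{\kappa+1}.
$$

So the coordinates on which an agent votes wrongly carry at most a fraction $q^2$ of $\sum_kx_k^2$.

Euclidean distance makes poor use of this fact, because its derivative weights the votes by $|x_k|$. The derivative of $\frac13\|x\|_3^3$ weights them by $x_k^2$. For real numbers $x,g$, checking the cases $xg>0$ and $xg\le0$ gives

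$$
x|x|\operatorname{sign}(g)\ge x^2-2(g-x)^2. \tag{3}
$$

Summing over coordinates, each agent's vote decreases the $\ell_3$ distance when $q^2<1/2$, that is, when $\kappa<3+2\sqrt2$.

The sign approximation fails near a zero of a partial derivative, where Adam's update can greatly exceed one. Appendix A shows that such an undecided agent still has only one vote on average over time.

## 4 Theoretical Result

**Assumption 1.** i) $W$ is doubly stochastic, $W-\mathbf 1\mathbf 1'/N$ has spectral norm below one, and all agents start at the same $\theta^1$. ii) $0\le\beta_1\le\beta_2<1$, as in Adam's defaults. iii) Each $\nabla f_i$ is Lipschitz and $\|g_i^t-\nabla f_i(\theta_i^t)\|\le\sigma$. The errors may be biased or adversarial.

Unless stated otherwise, $\alpha_t=\alpha$ and $\epsilon>0$. Define

$$
\mathcal E=\sigma+\epsilon+\alpha\log(e+\alpha/\epsilon),\qquad K=\sqrt{\frac{1-\beta_1}{1-\beta_2}}.
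$$

The iteration *settles at $\theta^\circ$ with accuracy $r$* if

$$
\max_i\|\theta_i^t-\theta^\circ\|\le Cr\qquad\text{for all }t\ge1+C\|\theta^1-\theta^\circ\|/\alpha .
$$

Constants $C$ may depend on $d,N,W,\beta_1,\beta_2$ and the curvature of the losses. They do not depend on $\alpha,\epsilon,\sigma,\theta^1$, or the quantity $\zeta$ below.

We call the losses *$\kappa$-conditioned* if there is one positive diagonal matrix $\Lambda$ such that each $f_i(\Lambda^{-1}\cdot)$ is $\ell_i$-strongly convex and $\kappa\ell_i$-smooth for some $\ell_i>0$. Agents may therefore have very different scales, and so may coordinates.

**Theorem 1 (the threshold).** *Let Assumption 1 hold.*

*(a) Suppose the losses are $\kappa$-conditioned with $\kappa<3+2\sqrt2$, and their minimizers lie within $\zeta$ of a point $\theta^*$. Then (2) settles at $\theta^*$ with accuracy $\zeta+\mathcal E$.*

*(b) Let $\kappa>3+2\sqrt2$, and let $N=d$ be odd with $q^2>\frac{N+1}{2N}$. There are $\kappa$-conditioned quadratics, all minimized at $0$, and a number $\omega>0$ with the following property. Take any $\epsilon\ge0$ and any steps $0\le\alpha_t\le\alpha$ with $\sum_t\alpha_t=\infty$. If $A\ge C(\alpha+\sigma+\epsilon)$ and $\|\theta^1-A\mathbf 1\|_\infty\le\omega A/2$, then $f_i(\theta_i^t)\to\infty$ for every agent $i$.*

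**Remarks.** **(1)** With a shared minimizer and exact gradients, the choice $\alpha=\epsilon=C\|\theta^1-\theta^*\|/T$ gives last-iterate distance $\mathcal O(1/T)$.

**(2)** In (b), three agents suffice when $\kappa>5+2\sqrt6$. The divergent starting points approach the optimum as $\alpha,\sigma,\epsilon\to0$. By Theorem 2 with $N=1$, each agent alone settles at $0$, and so does centralized Adam on the average loss.

**(3)** For $\epsilon=0$, part (a) holds with $\mathcal E=\sigma+\alpha$ provided $q^2<1/(1+K)$. This is the full range when $\beta_1=\beta_2$. We leave open the exact threshold for $\epsilon=0$ with $\beta_1<\beta_2$, the exact threshold for a fixed $N$, and the case $\kappa=\kappa^*$.

**(4)** The threshold is unchanged when the parameter is a matrix and $u_i^t$ is the polar factor of $m_i^t$, as in Muon. See Proposition 2.

With linear approximators and a shared buffer, the local losses of value propagation have a common Hessian. This holds for the dual problem, and for the critic under a fixed policy with $\eta=0$. The election is then always stable, but its outcome is generally not the team solution.

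**Theorem 2 (linear approximators).** *Let Assumption 1 hold, let $N$ be odd, and let $f_i(\theta)=\frac12\theta'H\theta-b_i'\theta$ with $H\succ0$. Then (2) settles with accuracy $\mathcal E$ at*

$$
\theta^\circ=H^{-1}\operatorname{med}(b_1,\dots,b_N).
$$

To see the effect on control, consider the following *work-or-quit problem* with $N\ge5$ agents.

- The states are a start $o$, an absorbing state $\bot$, and work states $1,\dots,N$.
- The only decision is made by agent 1 at $o$. With probability $\pi_+=1/(1+e^{-z})$ it sends the team to a uniform work state. With probability $\pi_-=1-\pi_+$ it sends the team to $\bot$.
- A work state is followed by a uniform work state. Agent $i$ earns $1$ in state $i$ and $0$ elsewhere.
- The buffer gives mass $1/3$ to each of $o$, $\bot$ and the set of work states. It is uniform over the work states and over the two actions.

Every agent's return is $\pi_+\gamma/(N(1-\gamma))$, so there is no conflict of interest.

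**Theorem 3 (every agent loses).** *Fix $\gamma\in(0,1)$, $\lambda>0$, $\eta\in[0,1)$ and a sufficiently large $T_{\rm dual}$. Under Assumption 1 i)–ii), run accelerated value propagation on this problem with tabular $V_i,\rho_i$ and exact gradients of (1). Update $z$ by (2) without mixing. From any common initialization, if $\mathcal E$ is small enough, then for all large $t$*

$$
\pi_+^t\le2\exp\Big(-\frac{\gamma^2}{8\lambda N^2}\Big).
$$

*If $N>2K+2$, this also holds for $\epsilon=0$ and small $\alpha$.*

**Remarks.** **(1)** The soft-optimal logit is $z^*=\gamma/(\lambda N(1-\gamma))$. As $\lambda\to0$, the optimal policy always works and the learned policy always quits.

**(2)** The reversal comes from the optimizer. Every global minimizer of $\max_\rho\frac1N\sum_iL_i$, under consensus, prefers to work (Appendix B.3).

## 5 Related work

Nazari et al. (2019) proposed a decentralized adaptive method at the same time as Qu et al. Chen et al. (2022) showed that it can stop at a non-stationary point when two agents have different minimizers, and repaired it by sharing second moments. Wang et al. (2021) describe a similar bias in federated learning. Chen, Li and Li (2020) give a divergent example with non-convex local losses.

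The closest negative results concern compressed gradients. Karimireddy et al. (2019) show that sign descent can stall on rank-one losses with a common minimizer. Beznosikov et al. (2023) show that Top-1 compression can diverge on three strongly convex quadratics, and our example follows their cyclic pattern. These works show that failure can occur. Theorem 1 determines where it begins and proves convergence up to that point. We know of no earlier sharp threshold or $\ell_3$ argument for these methods.

The view of Adam as sign descent appears in Balles and Hennig (2018), and coordinatewise voting in Bernstein et al. (2018). Chen et al. (2020) connect such voting to the median gradient. Theorem 2 establishes this connection for (2), with momentum and incomplete consensus. Lemma 1 is a mean-square version of an averaged-update bound of Xie and Li (2024).

Single-agent counterexamples for Adam (Reddi et al., 2018; Heilman and Mohanty, 2026) use changing or noisy losses. Theorem 1(b) needs neither.

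## 6 Worked examples

We solve three small cases in closed form. The first two describe the regime of accurate gradients. We make no claim about the mini-batch experiments of Qu et al.

### 6.1 The dual learns the median reward

Freeze the policies and a common $V$. Take $N$ odd, $\eta>0$, a tabular dual and a buffer of full support. Theorem 2 gives

$$
\rho^\circ=\operatorname{med}_i\big(R_i-\lambda N\log\pi^i\big)+\gamma PV .
$$

The derivation of value propagation requires the mean here.

### 6.2 A critic with the wrong sign

Keep only the work states, and take $N\ge3$ odd and $\eta=0$. The true value is $V^\pi=1/(N(1-\gamma))$, and it minimizes the average loss. At $V=c\mathbf 1$,

$$
\partial_kf_i=\tfrac2N\big[(1-\gamma)^2c+\gamma/N-R_i(k)\big].
$$

The median of $R_i(k)$ over agents is zero. By Theorem 2, the critic settles at

$$
V^\circ=-\frac{\gamma}{1-\gamma}\,V^\pi .
$$

All rewards are nonnegative, yet at $\gamma=0.95$ the learned value is $-19$ times the truth.

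### 6.3 Private buffers make a table diverge

Take three work states, three agents, zero rewards and $\eta=0$. Let agent $i$ have its own replay distribution $\mu_i$, with $0<\mu_i(k)<\gamma/3$ for $k\ne i$. Each loss is a positive definite quadratic minimized at the true value $0$, and

$$
\nabla f_i(\mathbf 1)=2(1-\gamma)(\mu_i-\tfrac\gamma3\mathbf 1).
$$

On every coordinate, two of the three agents vote outward, so Lemma 4 gives divergence. At $\gamma=0.99$, cyclic shifts of the frequencies $(0.342,0.329,0.329)$ suffice.

## A Details on the Election

### A.1 One agent and one coordinate

Drop the agent and coordinate indices. Define two auxiliary sequences, both starting from zero:

$$
a^t=\beta_1a^{t-1}+(1-\beta_1)(g^t)^2,\qquad \hat a^t=\beta_2\hat a^{t-1}+(1-\beta_2)a^t .
$$

**Lemma 1.** *For every sequence $g^t$ and every $\epsilon\ge0$, we have $|u^t|\le K$. If $\epsilon>0$, then with $B=\frac{\beta_2-\beta_1}{(1-\beta_1)(1-\beta_2)}$,*

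$$
\sum_{l=t}^{t+n-1}(u^l)^2\le n+B\log\big(1+\hat a^{t+n-1}/\epsilon^2\big).
$$

*Proof.* Cauchy–Schwarz gives $(m^t)^2\le a^t$, and $\beta_1\le\beta_2$ gives $a^t\le K^2w^t$. This proves the first claim, and also the second when $\beta_1=\beta_2$.

Otherwise let $\chi=\frac{\beta_1(1-\beta_2)}{\beta_2(1-\beta_1)}\in[0,1)$. The generating-function identity

$$
\frac{1-\beta_2}{1-\beta_2Z}=\Big(\chi+(1-\chi)\frac{1-\beta_2}{1-\beta_2Z}\Big)\frac{1-\beta_1}{1-\beta_1Z}
$$

shows that $w^t=\chi a^t+(1-\chi)\hat a^t$. Put $y=(a^t+\epsilon^2)/(\hat a^t+\epsilon^2)$. Bounding a concave function by its tangent at $y=1$,

$$
(u^t)^2\le\frac{a^t+\epsilon^2}{w^t+\epsilon^2}=\frac{y}{\chi y+1-\chi}\le1+(1-\chi)(y-1).
$$

Since $a^t-\hat a^t=\frac{\beta_2}{1-\beta_2}(\hat a^t-\hat a^{t-1})$, the last term satisfies

$$
(1-\chi)(y-1)=B\,\frac{\hat a^t-\hat a^{t-1}}{\hat a^t+\epsilon^2}\le B\log\frac{\hat a^t+\epsilon^2}{\hat a^{t-1}+\epsilon^2}.
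$$

The sum telescopes. ∎

**Lemma 2.** *If $\alpha_t\le\alpha$, then $\|\theta_i^l-\bar\theta^t\|\le C\alpha(1+|l-t|)$, whatever the gradient estimates are. Under Assumption 1, the vectors $p_i^t=\nabla f_i(\bar\theta^t)$ therefore satisfy*

$$
\|g_i^l-p_i^t\|\le\sigma+C\alpha(1+|l-t|)\qquad\text{for all }l,t\ge1. \tag{4}
$$

*Proof.* We have $\bar\theta^{t+1}=\bar\theta^t-\alpha_t\bar u^t$, so the average moves by at most $\alpha K\sqrt d$ per step. The matrix of deviations from the average starts at zero. Each step contracts its Frobenius norm by a fixed factor below one and adds at most $\alpha K\sqrt{Nd}$. ∎

The rest of this appendix uses only (4), so the vectors $p_i^t$ need not be gradients of fixed losses.

**Lemma 3.** *Assume (4) and $\epsilon\ge0$. Let $t\le l<t+n$, let $\Delta=\sigma+\alpha n$, and let $p$ be the relevant coordinate of $p_i^t$.*

*(a) $\hat a^l\le C(|p|+\Delta)^2$.*

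*(b) For every $\xi>0$ there are $l_\xi$ and $C_\xi$ such that $|u^l-\operatorname{sign}p|\le\xi$ whenever $l\ge l_\xi$ and $|p|\ge C_\xi(\Delta+\epsilon)$.*

*Proof.* By (4), $|g^{l-j}-p|\le C\Delta(1+j)$ for $0\le j<l$. The weight of lag $j$ in each of $m^l$, $w^l$ and $\hat a^l$ is at most $(1+j)\beta_2^j$. This gives (a). The triangle inequality in weighted $\ell_1$ and $\ell_2$ gives

$$
|m^l-(1-\beta_1^l)p|\le C\Delta,\qquad \Big|\sqrt{w^l}-\sqrt{1-\beta_2^l}\,|p|\Big|\le C\Delta .
$$

Dividing the numerator and denominator of $u^l$ by $|p|$ gives (b). ∎

### A.2 From votes to convergence

Let $\Phi$ be a norm that is continuously differentiable away from the origin. Fix $c,\omega>0$, $\zeta\ge0$ and targets $\theta_t^\circ$, and write $x^t=\bar\theta^t-\theta_t^\circ$.

A *ballot* of agent $i$ at time $t$ is any $v_i\in[-1,1]^d$ with $v_{ik}=\operatorname{sign}p_{ik}^t$ whenever $|p_{ik}^t|>\omega\|x^t\|$. We call the other entries *undecided*.

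**Proposition 1.** *Assume (4) and $\Phi(\theta_{t+n}^\circ-\theta_t^\circ)\le C\alpha+c\alpha n/8$ for all $t,n$. Suppose that, whenever $t\ge t_0$ and $\|x^t\|>\zeta$, every choice of ballots satisfies*

$$
\langle\nabla\Phi(x^t),\bar v\rangle\ge c. \tag{5}
$$

*Then $\max_i\|\theta_i^t-\theta_t^\circ\|\le C(\zeta+\mathcal E)$ for all $t\ge t_0+C\|x^{t_0}\|/\alpha$.*

*If (5) holds even when undecided entries range over $[-K,K]$, then $\epsilon=0$ is allowed and $\mathcal E$ may be replaced by $\sigma+\epsilon+\alpha$.*

*Proof.* The map $\nabla\Phi$ is continuous and homogeneous of degree zero, hence bounded. Choose $\xi>0$ so that $|\langle\nabla\Phi,e\rangle|\le c/4$ whenever $\|e\|_\infty\le2\xi$. We will then choose $h$ small, and finally $C_1$ large.

Suppose $t\ge t_0$ and $r=\|x^t\|\ge C_1(\zeta+\mathcal E)$. Consider the window of $n=\lfloor hr/\alpha\rfloor$ steps starting at $t$. Since $r/\alpha\ge C_1$, we can make $n$ as large as needed, with $n\ge hr/(2\alpha)$. We can also ensure

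$$
\Delta+\epsilon\le(h+1/C_1)\,r\le\min\{1,\omega/C_\xi\}\,r.
$$

Let $\hat u_{ik}$ be the mean of $u_{ik}^l$ over the window. For a decided entry, Lemma 3(b) gives

$$
|\hat u_{ik}-\operatorname{sign}p_{ik}^t|\le\xi+(K+1)l_\xi/n\le2\xi .
$$

For an undecided entry, Lemmas 1 and 3(a) give

$$
\hat u_{ik}^2\le1+\frac Bn\log\Big(1+\frac{Cr^2}{\epsilon^2}\Big)\le1+\frac{4B\alpha}{hr}\Big[\log\Big(1+\frac{Cr}\alpha\Big)+\log\Big(1+\frac\alpha\epsilon\Big)\Big].
$$

Because $r/\alpha\ge C_1\log(e+\alpha/\epsilon)$, this is at most $(1+2\xi)^2$ for large $C_1$. For the final assertion of the proposition, use $|\hat u_{ik}|\le K$ in place of this estimate.

Hence there are ballots such that $\bar\theta^{t+n}=\bar\theta^t-\alpha n(\bar v+e)$ with $\|e\|_\infty\le2\xi$. This displacement has length at most $Chr$. By homogeneity and uniform continuity near the unit sphere, small $h$ makes $\nabla\Phi$ along it arbitrarily close to $\nabla\Phi(x^t)$. So (5) yields

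$$
\Phi\big(x^t-\alpha n(\bar v+e)\big)\le\Phi(x^t)-c\alpha n/2 .
$$

For large $n$, the movement of the target adds at most $c\alpha n/4$. Thus $\Phi(x^{t+n})\le\Phi(x^t)-c\alpha n/4$.

Starting at $t_0$, divide time as follows. Use a window when $\|x^t\|\ge C_1(\zeta+\mathcal E)$, and a single step otherwise. The first single step begins by time $t_0+4\Phi(x^{t_0})/(c\alpha)$. Every single step ends with $\Phi\le C(\zeta+\mathcal E)$, and windows only lower $\Phi$. Inside a window, $x$ moves by at most a constant times its norm at the start of the window. Lemma 2 transfers the bound from the average to each agent. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

**Part (a).** Let $x=\bar\theta^t-\theta^*$ and $y=\Lambda x$. Define

$$
\Phi(x)=\Big(\sum_k\Lambda_{kk}^2|x_k|^3\Big)^{1/3},\qquad\text{so that}\qquad\partial_k\Phi(x)=\frac{y_k|y_k|}{\Phi(x)^2}.
$$

For an $\ell$-strongly convex, $\kappa\ell$-smooth function, a gradient step of size $2/((1+\kappa)\ell)$ contracts the distance to the minimizer by the factor $q$ (Nesterov, 2004, Theorem 2.1.15). Apply this to $f_i(\Lambda^{-1}\cdot)$. The vector $\tilde p_i=\frac{2}{(1+\kappa)\ell_i}\Lambda^{-1}p_i^t$ then satisfies

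$$
\|\tilde p_i-y\|\le q\|y\|+C\zeta .
$$

Given a ballot $v_i$, let $I$ be the set of coordinates with $y_k\ne0$ and $v_{ik}\ne\operatorname{sign}y_k$. For $k\in I$, either $\tilde p_{ik}y_k\le0$ or the entry is undecided. In both cases $|y_k|\le|\tilde p_{ik}-y_k|+C\omega\|y\|$. Therefore

$$
\|y_I\|\le(q+C\omega)\|y\|+C\zeta .
$$

Fix $q_1$ with $q<q_1<1/\sqrt2$. If $\omega$ is small and $\|x\|$ exceeds a large multiple of $\zeta$, then $\|y_I\|\le q_1\|y\|$. It follows that

$$
\langle\nabla\Phi(x),v_i\rangle\ge\frac{\|y\|^2-2\|y_I\|^2}{\Phi(x)^2}\ge(1-2q_1^2)\frac{\|\Lambda x\|^2}{\Phi(x)^2}\ge c>0 .
$$

Average over $i$ and apply Proposition 1 with the fixed target $\theta^*$. If undecided entries range over $[-K,K]$, the factor $2$ becomes $1+K$, which proves Remark (3). ∎

For part (b) we use the following criterion.

**Lemma 4.** *Let $f_i(\theta)=\frac12\theta'H_i\theta$ with $H_i\succ0$. Suppose no entry of any $H_i\mathbf 1$ is zero, and $\frac1N\sum_i\operatorname{sign}(H_i\mathbf 1)=-b\mathbf 1$ with $b>0$. Then the divergence asserted in Theorem 1(b) holds.*

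*Proof.* Choose $\omega\in(0,1/2)$ and $c>0$ such that, whenever $\|x-\mathbf 1\|_\infty\le\omega$, every entry of $H_ix$ has modulus at least $c$ and the same sign as in $H_i\mathbf 1$. Let $\xi=b\omega$ and $A_t=A+b\sum_{l<t}\alpha_l$. We show by induction that

$$
\|\bar\theta^t-A_t\mathbf 1\|_\infty\le\omega A_t .
$$

Suppose this holds up to time $t$. Then $|p_{ik}^l|\ge cA$ for $l\le t$. Lemma 3(b) with $n=1$ gives $\|\bar u^l+b\mathbf 1\|_\infty\le b\omega$ for $l_\xi\le l\le t$. For earlier $l$ this norm is at most $K+1$. Hence

$$
\|\bar\theta^{t+1}-A_{t+1}\mathbf 1\|_\infty\le\frac{\omega A}2+(K+1)l_\xi\alpha+\omega b\sum_{l\le t}\alpha_l\le\omega A_{t+1},
$$

because $A$ is a large multiple of $\alpha$. Since $A_t\to\infty$, Lemma 2 shows that every local iterate, and so every loss, diverges. ∎

**Part (b).** Let $M=(N+1)/2$, and let $I_i$ be the cyclic interval of $M$ coordinates starting at $i$. The vectors $\mathbf 1$ and $-\sqrt{N/M}\,\mathbf 1_{I_i}$ have equal length, so some Householder reflection $J_i$ exchanges them.

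Set $H_i=\mathrm{Id}+qJ_i$. Its eigenvalues are $1\pm q$, so its condition number is $\kappa$. The entries of $H_i\mathbf 1$ equal $1$ outside $I_i$ and $1-q\sqrt{N/M}<0$ on $I_i$. Each coordinate lies in exactly $M$ of the intervals, so Lemma 4 applies with $b=1/N$. ∎

### B.2 Proof of Theorem 2

**Lemma 5.** *Let $H\succ0$ and $y=Hx^t$. Suppose that, for each coordinate $k$, more than half of the agents satisfy $p_{ik}^t\operatorname{sign}y_k\ge|y_k|-\zeta$. Then (5) holds for $\Phi(x)=\sqrt{x'Hx}$ whenever $\|x^t\|>\zeta/\omega$. Here $c,\omega>0$ depend only on $H$ and $N$.*

*Proof.* If $|y_k|>2\omega\|x^t\|$, this majority is decided and votes $\operatorname{sign}y_k$, so $y_k\bar v_k\ge|y_k|/N$. Otherwise $y_k\bar v_k\ge|y_k|/N-4\omega\|x^t\|$. Thus

$$
\langle y,\bar v\rangle\ge\|Hx^t\|_1/N-4d\omega\|x^t\|.
$$

Choose $\omega$ small and use $\nabla\Phi(x^t)=y/\Phi(x^t)$. ∎

If at most two agents are exceptional and $N>2K+2$, the same argument allows undecided entries in $[-K,K]$. The margin $1/N$ becomes $(N-2-2K)/N$.

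In Theorem 2 we have $p_{ik}^t=y_k+\operatorname{med}_j b_{jk}-b_{ik}$. At least $(N+1)/2$ agents have $p_{ik}^t\ge y_k$, and at least $(N+1)/2$ have $p_{ik}^t\le y_k$. Lemma 5 with $\zeta=0$ and Proposition 1 complete the proof. ∎

### B.3 Proof of Theorem 3

We treat the dual, the critic and the policy in turn. Let $\tau=\lambda N$ and assume $\mathcal E\le1$. Once $T_{\rm dual}$ is fixed, constants may also depend on it and on the initialization.

The dual and critic gradients are affine in $(V_i,\rho_i,\log\pi_+,\log\pi_-)$, and $\log\pi_\pm$ is 1-Lipschitz in $z$. By Lemmas 1 and 2, both gradients satisfy (4) with $\sigma=0$, where $p_i^t$ is evaluated at $(\bar V,\bar\rho,z)$.

**The dual.** This step is unnecessary if $\eta=0$. Count time in dual steps. At each state–action pair, all agents but at most one have $R_i-\tau\log\pi^i=0$. For these agents, the corresponding entry of $p_i^t$ is

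$$
2\eta\,\mu(s,a)\,(\bar\rho-\gamma P\bar V)(s,a).
$$

So Lemma 5 applies with $H=2\eta\operatorname{diag}\mu$ and target $\gamma P\bar V$. In $n$ dual steps this target moves by at most $C\alpha(1+n/T_{\rm dual})$, with $C$ independent of $T_{\rm dual}$. For large $T_{\rm dual}$, Proposition 1 gives $\|\rho_i-\gamma P\bar V\|\le C\mathcal E$ after $\mathcal O(1/\alpha)$ rounds.

**The critic.** Write $V_+$ for the mean of $V$ over the work states and $V_-=V(\bot)$. Differentiate (1) in $V$ and then set $\rho=\gamma PV$. For $i\ge2$ the result is $\nabla f(V)-\frac2{3N}e_i$, where

$$
f(V)=\mathbb E(\gamma PV-V)^2+(1-\eta)\gamma^2\,\mathbb E\operatorname{Var}\big(V(s')\mid s,a\big)+\frac{2(1-\eta)\gamma}{3N}V_+ .
$$

The Hessian of $f$ is positive definite, because $\gamma PV=V$ forces $V=0$. On each coordinate, at least $N-2>N/2$ agents therefore have gradient $\nabla f(\bar V)+\mathcal O(\mathcal E)$. By Lemma 5 and Proposition 1, after a further $\mathcal O(1/\alpha)$ rounds every $V_i$ stays within $C\mathcal E$ of $V^\circ=\arg\min f$.

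By symmetry, $V^\circ$ is constant on the work states. For such $V$, put $S=V_++V_-$, $D=V_+-V_-$ and $M=\gamma S/2-V(o)$. Then

$$
3f=\tfrac12(1-\gamma)^2(S^2+D^2)+M^2+\tfrac14\gamma^2D^2+\frac{(1-\eta)\gamma}N(S+D).
$$

Minimizing gives $M=0$ and $\gamma V_\pm^\circ-V^\circ(o)=\mp\Gamma$, where

$$
\Gamma=\frac{(1-\eta)\gamma^2}{N\big(2(1-\gamma)^2+\gamma^2\big)}\ge\frac{(1-\eta)\gamma^2}{2N}.
$$

**The policy.** Let $\tilde\tau=(1-\eta)\tau$ and

$$
A_\pm=\gamma PV_1(o,\pm)-V_1(o)-\eta(\gamma PV_1-\rho_1)(o,\pm).
$$

The gradient of (1) in $z$ is

$$
g=\frac\tau3\Big[-(A_+-\tilde\tau\log\pi_+)\pi_-+(A_--\tilde\tau\log\pi_-)\pi_+\Big].
$$

The transients above last $\mathcal O(1/\alpha)$ rounds, and parameters move by $\mathcal O(\alpha)$ per round. Hence $A_\pm$ are uniformly bounded. For bounded $A_\pm$, the function $g$ is Lipschitz in $(A_+,A_-,z)$, so (4) holds with $p^t=g^t$.

Eventually $A_+\le-\Gamma/2$ and $A_-\ge\Gamma/2$, which gives

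$$
g\ge\frac\tau3\Big(\frac\Gamma2+\tilde\tau\log\pi_+\Big).
$$

Thus $g\ge\tau\Gamma/12$ whenever $\log\pi_+\ge-\Gamma/(4\tilde\tau)$. For small $\mathcal E$ and large $t$, Lemma 3(b) shows that $z$ then decreases by at least $\alpha/2$ per round. No step increases $z$ by more than $K\alpha$. So for all large $t$,

$$
\log\pi_+\le-\frac{\Gamma}{4\tilde\tau}+K\alpha\le-\frac{\gamma^2}{8\lambda N^2}+\log2 .
$$

For $\epsilon=0$ and $N>2K+2$, use the final assertion of Proposition 1 and the observation after Lemma 5. ∎

**The averaged loss prefers to work.** Under consensus, $\max_\rho\frac1N\sum_iL_i$ equals

$$
\mathbb E(\bar R+\gamma PV-V-\lambda\log\pi)^2+(1-\eta)\,\mathbb E\big[\gamma^2\operatorname{Var}(V(s')\mid s,a)+\operatorname{Var}_i(R_i-\tau\log\pi^i)\big].
$$

For fixed $z$, the minimizing $V$ is constant on the work states. Minimizing over $S$ and $M$ leaves a smooth even function of $z$ plus

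$$
\tfrac16\big((1-\gamma)D-1/N\big)^2+\tfrac1{12}(\gamma D-\lambda z)^2 .
$$

The minimum of this expression over $D$ is a positive multiple of $(z-z^*)^2$. Since $z^*>0$, every global minimizer has $z>0$.

### B.4 Matrix parameters

**Proposition 2.** *Let $\theta$ be a matrix, with the Frobenius norm. In (2), replace $u_i^t$ by $UV'$, where $m_i^t=U\Sigma V'$ is the reduced singular value decomposition (Jordan et al., 2024). Then Theorem 1(a) holds with $\Lambda=\mathrm{Id}$ and $\mathcal E=\sigma+\alpha$. For every $\kappa>3+2\sqrt2$, some $\kappa$-conditioned instance with a shared minimizer diverges.*

*Proof.* We lift (3) by the usual proof of Klein's trace inequality. For matrices $X$ and $G$, form the symmetric dilations

$$
\tilde X=\begin{pmatrix}0&X\\X'&0\end{pmatrix},\qquad \tilde G=\begin{pmatrix}0&G\\G'&0\end{pmatrix}.
$$

Apply (3) to each pair of an eigenvalue of $\tilde X$ and an eigenvalue of $\tilde G$. Multiply by the squared inner product of the corresponding orthonormal eigenvectors, and sum. This gives

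$$
\operatorname{tr}\big(\tilde X|\tilde X|\operatorname{sign}\tilde G\big)\ge\|\tilde X\|^2-2\|\tilde G-\tilde X\|^2 ,
$$

where $|\cdot|$ and sign act on eigenvalues. Equivalently, if $O$ is the polar factor of $G$,

$$
\langle X(X'X)^{1/2},O\rangle\ge\|X\|^2-2\|G-X\|^2 .
$$

The left side is $\Phi(X)^2\langle\nabla\Phi(X),O\rangle$, where $\Phi$ is the Schatten 3-norm.

The updates are bounded, so Lemma 2 and the estimate on $m^l$ in Lemma 3 still hold. With $X=\bar\theta^t-\theta^*$, a positive multiple $G$ of $m_i^t$ therefore satisfies

$$
\|G-X\|\le q\|X\|+C(\zeta+\sigma+\alpha).
$$

When $q^2<1/2$ and $\|X\|$ exceeds a large multiple of $\zeta+\sigma+\alpha$, each step lowers $\Phi$ by at least a fixed multiple of $\alpha$. Conclude as in the last paragraph of the proof of Proposition 1.

For divergence, put the losses of Theorem 1(b) on the diagonal entries and add half the squared norm of the off-diagonal entries. The condition number is still $\kappa$. With exact gradients and start $A\cdot\mathrm{Id}$, the iterates stay diagonal and $u_i^t=\operatorname{sign}m_i^t$. This update satisfies Lemma 3(b), so the proof of Lemma 4 applies. ∎
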